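\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\begin{center}
{\LARGE The Universal Recovery Threshold\\[2mm] of Radon Basis Pursuit}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Radon basis pursuit reconstructs a weighted family of $k$-cliques from the interactions it induces on $j$-sets of nodes. Jiang, Yao, Liu and Guibas observed that the number of arbitrarily placed cliques it can recover stays bounded as the network grows. We determine the order of this number. It is $\Theta(j^2)$ for $j\le\sqrt k$ and $(2k/j)^{\Theta(j^2/k)}$ for $j\ge\sqrt k$, although the data distinguish all signals with fewer than $2^j$ cliques. For each individual family of cliques, we show that a fractional sunflower number determines the required order $j$ up to a logarithmic factor. Finally, no method that is stable under small departures from sparsity can improve on this order by more than a constant factor, even for nonnegative weights. The recovery certificates are built with ideas from quantum query algorithms.
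\end{abstract}

\section{Introduction}

Large groups in a network are often observed only through the interactions of a few members at a time. \citet{JYLG} cast the search for such groups as compressed sensing. The unknown is a sparse real function on $k$-sets of nodes, called cliques. For every $j$-set we observe the total weight of the cliques containing it. Minimizing the $\ell_1$ norm subject to these data is called {\it Radon basis pursuit}.

The first theorem of \citet{JYLG} is negative: recovery of all $s$-sparse signals, or {\it universal recovery}, fails once $s\ge\binom{k+j+1}{k}$, whatever the size of the network. They therefore turn to cliques with restricted overlaps. This leaves a basic question that seems not to have been taken up. {\it How many cliques can Radon basis pursuit recover when nothing is assumed about their positions, and which configurations stop it?}

Existing results suggest the answer $2^j$. A nonzero signal with vanishing $j$-set data has at least $2^{j+1}$ nonzero entries \citep{FP}. At least $2^j$ of these are positive and at least $2^j$ are negative \citep[Lemma 9]{Kahle}, and these bounds are attained. Hence the data distinguish all signals with fewer than $2^j$ cliques, and basis pursuit recovers the nonnegative ones. For real weights, which are the setting of \citet{JYLG} and arise whenever two networks are compared, we know of no comparable guarantee. The dictionary has coherence $1-j/k$, so the usual coherence bound covers a single clique unless $j>2k/3$.

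In this paper we show that the threshold is of order $j^2$ as long as $j\le\sqrt k$, and is $(2k/j)^{\Theta(j^2/k)}$ afterwards. Up to a logarithmic factor in $j$, the only obstruction is a fractional sunflower: many cliques that deviate from a common core in small and nearly disjoint ways. We also show that the guarantee $2^j$ for nonnegative signals is fragile. If sparsity is only approximate, every stable method faces the same limit as basis pursuit does on signed signals.

The closest technical work is in query complexity. A quantum algorithm can identify one of $s$ known $n$-bit strings with $O(\sqrt s)$ queries \citep{AIK}, and \citet{Kothari} found the optimal bound in terms of $s$ and $n$. Such algorithms yield bounded polynomials \citep{BBCMW}, which Lemma~\ref{lem:amp} below turns into recovery certificates. This route gives the lower bound $cj^2$. Beyond that range we need Kothari's bound with the clique size $k$ in place of $n$, which is false for bit queries. We obtain it by adding a second kind of query, available to polynomials on $k$-sets. Our failure examples use the symmetrization method of \citet{NS} and \citet{Paturi}. Our necessary condition extends an argument of \citet{ABK} from polynomials bounded on the whole cube to polynomials bounded only on $k$-sets.

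Section~\ref{sec:idea} sets up the problem, and Section~\ref{sec:poly} translates it into polynomial interpolation. Section~\ref{sec:theory} contains the main theorems. The certificates are constructed in Section~\ref{sec:alg}. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes.

\section{Main Idea}\label{sec:idea}

We write $I(\cdot)$ for the indicator function, $\sd$ for symmetric difference and $\log$ for the base $2$ logarithm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Let $V=\{1,\dots,n\}$ be the set of nodes and $V_k$ the set of its $k$-subsets. We assume $n\ge2k$ throughout. The Radon basis matrix $R^{j,k}$ has entry $I(A\subset\tau)$ in row $A\in V_j$ and column $\tau\in V_k$. Its columns have equal norms, so normalizing them changes nothing. For a signal $x_0\in\mathbb R^{V_k}$, Radon basis pursuit is the program
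\[
(\mathcal P_1)\qquad \min\|x\|_1\quad\text{s.t.}\quad R^{j,k}x=R^{j,k}x_0 .
\]
We say that order $j$ {\it recovers} $T\subset V_k$ if every $x_0$ supported in $T$ is the unique solution of $\mathcal P_1$. Let $J(T)$ be the least such $j\ge1$. We will see that all larger orders recover $T$ too. The {\it universal recovery threshold}
\[
s^*=s^*(n,k,j)=\min\{|T|:J(T)>j\}
\]
is the smallest number of cliques in a signal that is not recovered.

To describe the difficult supports, choose a core $H\subset V$ of any size and nonnegative weights $w_\sigma$, $\sigma\in T\setminus\{H\}$, such that
\begin{equation}\label{eq:lp}
\sum_{\sigma:\,v\in\sigma\sd H}w_\sigma\le1\quad\text{for all }v\in V,
\qquad
\sum_\sigma w_\sigma\,|\sigma\sd H|\le2k .
\end{equation}
The {\it sunflower number} $\kappa(T)$ is the maximum of $\sum_\sigma w_\sigma$ over all such $H$ and $w$. With weights in $\{0,1\}$, we would be counting cliques whose petals $\sigma\sd H$ are disjoint and have total size at most $2k$. Without the last constraint, $\kappa$ would be a fractional form of the extended teaching dimension of \citet{Heg}. For $|T|\ge2$ we have
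\begin{equation}\label{eq:range}
2\le\kappa(T)\le|T|.
\end{equation}
Indeed, every $w_\sigma$ is at most $1$, and two cliques can both have weight $1$ if $H$ is their intersection.

The idea of the paper is that $J(T)$ behaves like $\sqrt{\kappa(T)}$. Recovery requires bounded polynomials of degree $j$ with prescribed signs on $T$. By Markov's inequality, such a polynomial can react strongly to only about $j^2$ disjoint petals. Conversely, if no large sunflower exists, about $\kappa$ random checks expose any wrong guess about an unknown member of $T$. Polynomials can imitate these checks with a quadratic saving.

\section{Radon Basis Pursuit and Bounded Polynomials}\label{sec:poly}

\subsection{Mathematical Formulation}

Let $\F_j$ be the space of functions of $\tau\in V_k$ given by polynomials of degree at most $j$ in the variables $I(v\in\tau)$. For $|B|\le j\le k$,
\[
\binom{k-|B|}{j-|B|}I(B\subset\tau)=\sum_{A\in V_j:\,A\supset B}I(A\subset\tau).
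\]
Thus $\F_j$ is the row space of $R^{j,k}$, and $\F_j^\perp$ is its kernel. For $j\ge k$, the space $\F_j$ contains all functions.

We use the standard null space property: order $j$ recovers $T$ if and only if $\|h_T\|_1<\|h_{T^c}\|_1$ for all nonzero $h\in\F_j^\perp$ \citep[Theorem 4.4]{FR}. This condition is monotone in $j$. Its dual form is also standard.

\begin{proposition}\label{pro:dual}
For $\rho\ge0$, the following are equivalent.
\begin{enumerate}
\item $\|h_T\|_1\le\rho\|h_{T^c}\|_1$ for all $h\in\F_j^\perp$.
\item For every $\epsilon\in\{\pm1\}^T$ there is $p\in\F_j$ with $p=\epsilon$ on $T$ and $|p|\le\rho$ on $T^c$.
\end{enumerate}
Moreover, $J(T)\le j$ if and only if they hold for some $\rho<1$.
\end{proposition}

\begin{proof}
Given 2, take $\epsilon$ to match the signs of $h_T$ and use $\langle p,h\rangle=0$. Given 1, the functional $h_{T^c}\mapsto-\langle\epsilon,h_T\rangle$ is well defined and has norm at most $\rho$ with respect to $\ell_1$. By the Hahn--Banach theorem it is represented by a vector $q$ on $T^c$ with $\|q\|_\infty\le\rho$. Then $p=(\epsilon,q)$ is orthogonal to $\F_j^\perp$. The last claim follows from the null space property by compactness.
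\end{proof}

\subsection{From Bounded Interpolation to Recovery}

The strict inequality $\rho<1$ looks delicate, since a clique and its neighbors have almost the same data. We show that any constant bound is enough. For $\Lambda\ge1$, let $N$ be the least odd integer with $N\ge\pi\Lambda/2$, and consider the rescaled Chebyshev polynomial
\[
g_\Lambda(u)=\sin\Big(N\arcsin\big(u\sin\tfrac{\pi}{2N}\big)\Big).
\]
It is odd, has degree $N\le4\Lambda$, and satisfies $g_\Lambda(1)=1$ and $|g_\Lambda|\le1$ on $[-\Lambda,\Lambda]$.

\begin{lemma}\label{lem:amp}
Let $d,\Lambda\ge1$. Suppose that every $\epsilon\in\{\pm1\}^T$ extends to some $p_\epsilon\in\F_d$ with $|p_\epsilon|\le\Lambda$.
\begin{enumerate}
\item If $\Lambda=1$, then for each integer $N\ge2$ the conditions of Proposition~\ref{pro:dual} hold at order $3d+N-1$ with $\rho=1-\eta$, where $\eta=\min\{1/2,\,N^2/(\pi^2k)\}$.
\item In general, $J(T)\le13\Lambda d$.
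\end{enumerate}
\end{lemma}

\begin{proof}
We use an averaging trick from interpolation theory, due to Varopoulos \citep[see][Chapter VII]{Garnett}. For uniformly random signs, put $L_\sigma=\E_\epsilon[\epsilon_\sigma p_\epsilon]\in\F_d$. Then $L_\sigma(\sigma')=I(\sigma=\sigma')$ on $T$. If $\Lambda=1$, Bessel's inequality gives $\sum_\sigma L_\sigma^2\le1$ on $V_k$.

Define a polynomial $F$ of degree $N-1$ by the Fej\'er kernel,
\[
F(k\sin^2\vartheta)=\Big(\frac{\sin N\vartheta}{N\sin\vartheta}\Big)^2
=1-\frac2{N^2}\sum_{a,b=1}^N\sin^2\big((a-b)\vartheta\big),\qquad 0\le\vartheta\le\frac\pi2 .
\]
If $N\vartheta\ge\pi/2$, this is at most $(N\sin\frac\pi{2N})^{-2}\le1/2$. Otherwise, the inequality $|\sin u|\ge2|u|/\pi$ for $|u|\le\pi/2$ gives
\[
1-F\ge\frac{4(N^2-1)\vartheta^2}{3\pi^2}\ge\frac{N^2\vartheta^2}{\pi^2}.
\]
Hence $F(0)=1$ and $0\le F\le1-\eta$ on $[1,k]$. The function
\[
p(\tau)=p_\epsilon(\tau)\sum_{\sigma\in T}L_\sigma(\tau)^2\,F(|\sigma\setminus\tau|)
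\]
lies in $\F_{3d+N-1}$, equals $\epsilon$ on $T$, and has absolute value at most $1-\eta$ elsewhere. This proves 1. For 2, apply 1 to the functions $g_\Lambda(p_\epsilon)$ with $N=2$.
\end{proof}

\subsection{Connection with the Boolean Cube}

Fix $k$ disjoint pairs of nodes, and identify $y\in\{0,1\}^k$ with the clique that takes the first node of pair $i$ if $y_i=0$ and the second if $y_i=1$. A member of $\F_j$ restricts to a polynomial of degree at most $j$ on this cube.

Let $P:\{0,1\}^m\to[-1,1]$ have degree at most $d$. Put $Q(\theta)=\E P(y)$, where the $y_i$ are independent Bernoulli$(\theta)$ variables. Then $Q$ has degree at most $d$, and $|Q|\le1$ on $[0,1]$. The inequality of the Markov brothers \citep[see][]{Rivlin} gives
\begin{equation}\label{eq:markov}
\frac{|Q^{(t)}(0)|}{t!}\le\frac{4^td^{2t}}{(2t)!}\le\Big(\frac{\mathrm e d}{t}\Big)^{2t}\qquad(t\ge1).
\end{equation}
In particular $|Q'(0)|\le2d^2$, with equality only if $\pm Q$ is the Chebyshev polynomial of degree $d$ for $[0,1]$. Writing $e_i$ for the unit vectors, we have $Q'(0)=\sum_i(P(e_i)-P(0))$. Restricting $P$ first to the coordinates with positive terms and then to the others, we obtain
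\begin{equation}\label{eq:sens}
\sum_{i=1}^m|P(e_i)-P(0)|\le4d^2 .
\end{equation}

\section{Mathematical Theory}\label{sec:theory}

\subsection{The Threshold for Universal Recovery}

\begin{theorem}\label{thm:univ}
Let $2\le j<k\le n/2$.
\begin{enumerate}
\item If $j\le\sqrt k$, then $cj^2\le s^*\le j^2+1$.
\item If $j\ge\sqrt k$, then $(2k/j)^{cj^2/k}\le s^*\le(2k/j)^{18j^2/k}$.
\end{enumerate}
\end{theorem}

The threshold thus passes through every fixed power of $k$ while $j$ is a constant multiple of $\sqrt k$. It is exponential in $j$ only when $j$ is proportional to $k$. The positive half of the theorem comes from the next lemma, which is proved in Section~\ref{sec:alg}.

\begin{lemma}\label{lem:upper}
Let $|T|=s\ge2$, $L=\log s$ and $\kappa=\kappa(T)$.
\begin{enumerate}
\item $J(T)\le C\sqrt\kappa\,L/\log\kappa$.
\item If $L\le k$, then $J(T)\le C\sqrt{kL/\log(2k/L)}$.
\end{enumerate}
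\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
{\it Recovery.} A single clique $\sigma$ is recovered at order $1$, by the certificates $\pm|\tau\cap\sigma|/k$. For $s\ge2$, \eqref{eq:range} gives
\[
\frac{\log s}{\log\kappa}\le1+\log\frac s\kappa\le2\sqrt{\frac s\kappa}.
\]
So $J(T)\le C\sqrt s$ by Lemma~\ref{lem:upper}, and $s^*\ge cj^2$.

Next suppose that $1\le L\le c(j^2/k)\log(2k/j)$, where $c\le1/2$. Then $L\le j$, so $\log(2k/L)\ge\log(2k/j)$. The second part of Lemma~\ref{lem:upper} gives $J(T)\le C\sqrt c\,j$, which is at most $j$ for small $c$.

{\it Failure for $j\le\sqrt k$.} Work in a subcube of dimension $m=j^2$ and let $T=\{0,e_1,\dots,e_m\}$. If $J(T)\le j$, there is $P$ of degree at most $j$ with $|P|\le1$, $P(0)=-1$ and $P(e_i)=1$. Then $Q'(0)=2j^2$, so $\pm Q$ is the Chebyshev polynomial. As $j\ge2$, it attains absolute value $1$ inside $(0,1)$. This is impossible, because there $Q$ is an average in which both values $1$ and $-1$ have positive probability.

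{\it Failure for $j\ge\sqrt k$.} Let $t=\min\{k,\lfloor\mathrm e^2j^2/k\rfloor+1\}$, and let $T$ consist of the points of $\{0,1\}^k$ of weight at most $t$. Since $j^2/k\le t\le9j^2/k$,
\[
|T|\le(\mathrm ek/t)^t\le(2k/j)^{18j^2/k}.
\]
Suppose that $J(T)\le j$. Averaging two certificates gives $P$ of degree at most $j$ with $|P|\le1$, equal to $0$ at weights below $t$ and to $1$ at weight $t$. Then $Q(\theta)=\binom kt\theta^t+O(\theta^{t+1})$. This forces $t\le j<k$, and hence $kt>\mathrm e^2j^2$ by the choice of $t$. But \eqref{eq:markov} and $\binom kt\ge(k/t)^t$ give $kt\le\mathrm e^2j^2$.
\end{proof}

\subsection{Exact Recovery Conditions for a Given Support}

We now give a condition on $T$ that is necessary and, up to a logarithm, sufficient.

\begin{theorem}\label{thm:inst}
Every $T\subset V_k$ with $|T|\ge2$ satisfies
\[
\frac{\sqrt{\kappa(T)}}{56}\le J(T)\le C\sqrt{\kappa(T)}\;\frac{\log|T|}{\log\kappa(T)} .
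\]
\end{theorem}

The two sides have the same order whenever $|T|$ is bounded by a fixed power of $\kappa(T)$. Section~\ref{sec:codes} shows that the factor $\log|T|$ cannot be removed.

The lower bound needs a version of \eqref{eq:sens} for overlapping perturbations. On the cube, \citet{ABK} obtain one by composing each variable with a Chebyshev polynomial. Here that would change the number of nodes in a clique, and we have no control of the polynomial outside $V_k$. We instead exchange two nodes only when both of them agree to the exchange.

\begin{lemma}\label{lem:spread}
Let $p\in\F_j$ with $|p|\le1$, and let $\omega\in V_k$. If $\zeta$ is a random $k$-set and $\gamma=\max_v\Pr(v\in\zeta\sd\omega)$, then $\E|p(\zeta)-p(\omega)|\le256j^2\gamma$.
\end{lemma}

\begin{proof}
By continuity we may take $\zeta$ uniform on a list $\zeta_1,\dots,\zeta_m$, with repetitions allowed. Let $A_v=\{i:v\in\zeta_i\sd\omega\}$ and $D=\max_v|A_v|=\gamma m$. The case $D=0$ is trivial. Otherwise put $\phi(u)=g_{\sqrt D}(\sqrt u)^2/u$. Since $g_{\sqrt D}$ is odd, $\phi$ is a nonnegative polynomial of degree at most $4\sqrt D-1$. Also $\phi(1)=1$, and $u\phi(u)\le1$ on $[0,D]$.

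For each $i$, fix a perfect matching $M_i$ between $\omega\setminus\zeta_i$ and $\zeta_i\setminus\omega$. Given $y\in\{0,1\}^m$, let each node $v$ independently choose at most one label, taking $i\in A_v$ with probability
\begin{equation}\label{eq:label}
y_i\,\phi\Big(\sum_{l\in A_v}y_l\Big).
\end{equation}
These probabilities sum to at most $1$. Starting from $\omega$, exchange the two nodes of an edge of $M_i$ whenever both have chosen label $i$. The exchanged pairs are disjoint, so the result $\tau$ is a $k$-set. Put $P(y)=\E p(\tau)$. Then $|P|\le1$, $P(0)=p(\omega)$ and $P(e_i)=p(\zeta_i)$.

Each $I(v\in\tau)$ has degree at most $2$ in the label indicators. By independence, a product of at most $2j$ label indicators has expectation either zero or a product of at most $2j$ expressions \eqref{eq:label}. Hence $\deg P\le8j\sqrt D$. Now \eqref{eq:sens} gives $\sum_i|p(\zeta_i)-p(\omega)|\le256j^2D$, and we divide by $m$.
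\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inst}]
The upper bound is in Lemma~\ref{lem:upper}. For the lower bound, let $H,w$ attain $\kappa=\kappa(T)$, and draw $\sigma,\sigma'$ independently from the distribution $w/\kappa$. The core $H$ need not be a $k$-set, so we compare $\sigma$ and $\sigma'$ through an intermediate clique. Put
\[
Z=H\sd\big((\sigma\sd H)\cup(\sigma'\sd H)\big),\qquad a=\big||Z|-k\big| .
\]
Then $Z\sd\sigma'\subset\sigma\sd H$, and so $a\le|\sigma\sd H|$. Turn $Z$ into a $k$-set $\zeta$ by deleting or adding a uniformly random set of $a$ nodes. These are drawn from at least $k$ nodes, because $n\ge2k$. Thus, by \eqref{eq:lp},
\[
\Pr(v\in\zeta\sd\sigma'\mid\sigma')\le\Pr(v\in\sigma\sd H)+\frac{\E|\sigma\sd H|}{k}\le\frac3\kappa .
\]
Let $p\in\F_j$ with $|p|\le1$. Lemma~\ref{lem:spread}, applied conditionally on $\sigma'$, gives $\E|p(\zeta)-p(\sigma')|\le768j^2/\kappa$. The construction is symmetric in $\sigma$ and $\sigma'$, so
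\[
\E|p(\sigma)-p(\sigma')|\le1536j^2/\kappa .
\]
Take $j=J(T)$, let $p$ be a certificate for uniformly random signs, and average over the signs. The left side becomes $\Pr(\sigma\ne\sigma')\ge1-1/\kappa\ge1/2$. Hence $\kappa\le3072j^2<(56j)^2$.
\end{proof}

We can now say how far apart the cliques must be before an overlap restriction helps.

\begin{corollary}\label{cor:overlap}
Consider families with pairwise overlaps at most $r$, where $k/2\le r<k$, and put $K=k/(k-r)$. Order $j$ recovers every such family with at most $K^{cj/\sqrt K}$ cliques. If $2\le j\le\sqrt K$, it fails on some such family with $j^2+1$ cliques.
\end{corollary}

So cliques that differ in at most $k/j^2$ nodes can be as hard as arbitrary ones. A separation of a large constant times $k/j^2$ already allows any fixed power of $j$ cliques.

\begin{proof}
For any $H$, at most one $\sigma\in T$ has $|\sigma\sd H|<k-r$. By \eqref{eq:lp}, this gives
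\begin{equation}\label{eq:K}
\kappa(T)\le\frac{2k}{k-r}+1 .
\end{equation}
The function $\sqrt u/\log u$ is increasing on $[2,\infty)$ up to a constant factor. Hence Theorem~\ref{thm:inst} gives $J(T)\le C\sqrt K\log|T|/\log K$ for $|T|\ge2$, which proves the first claim. For the second, repeat the first failure example of Theorem~\ref{thm:univ}, with each variable controlling its own group of $k-r$ cube coordinates.
\end{proof}

\subsection{Stable Recovery Theorems}

Real signals carry some weight outside their main cliques. The next theorem describes the effect of this weight, first on basis pursuit and then on an arbitrary method, which may even know $T$.

\begin{theorem}\label{thm:stable}
Let $T$ be nonempty and $1\le j<k$.
\begin{enumerate}
\item If $j\ge4J(T)$, then for every $x_0$, every solution $\hat x$ of $\mathcal P_1$ satisfies
\[
\|\hat x-x_0\|_1\le C\,(1+k/j^2)\,\|(x_0)_{T^c}\|_1 .
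\]
This statement is false with any factor smaller than $k/j^2$, even for $x_0\ge0$.
\item Let $\Lambda\ge1$. If some map $\Phi$ satisfies $\|\Phi(R^{j,k}x)-x\|_1\le\Lambda\|x_{T^c}\|_1$ for all $x\ge0$, then $J(T)\le13\Lambda j$. If such a map exists for every $T$ of size $s\le k+1$, then $s\le\Lambda j^2+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The passage between stability and the null space follows \citet{CDD}. For 1, apply Lemma~\ref{lem:amp} with $d=J(T)$ and $N=j-3d+1\ge j/4+1$. Then $h=\hat x-x_0$ satisfies $\|h_T\|_1\le(1-\eta)\|h_{T^c}\|_1$, with $1/\eta\le C(1+k/j^2)$. From $\|\hat x\|_1\le\|x_0\|_1$ we get $\|h_{T^c}\|_1\le\|h_T\|_1+2\|(x_0)_{T^c}\|_1$. Together these give $\|h\|_1\le4\|(x_0)_{T^c}\|_1/\eta$.

For sharpness, fix $\sigma\in T$ and let $\rho<1$ be the least constant in Proposition~\ref{pro:dual} for $\{\sigma\}$. Place $\sigma$ at the origin of the cube. The bound $|Q'(0)|\le2j^2$, applied to its certificate, gives $k(1-\rho)\le2j^2$. The kernel is nonzero since $j<k\le n/2$, so it contains an extremal $h$ with $h_\sigma=\rho$ and $\|h\|_1=1+\rho$.

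The positive and negative parts $h_+,h_-$ have the same data. The data determine the sum of the entries, so both parts have mass $(1+\rho)/2$ and both minimize the $\ell_1$ norm. With $x_0=h_+$ and $\hat x=h_-$ the error is at least $1$, while $\|(x_0)_{T^c}\|_1\le(1-\rho)/2\le j^2/k$.

For 2, let $h\in\F_j^\perp$. The map $\Phi$ gives the same answer for $h_+$ and $h_-$, so $\|h\|_1\le\Lambda\|h_{T^c}\|_1$. By Proposition~\ref{pro:dual}, every sign pattern on $T$ has an extension in $\F_j$ bounded by $\Lambda$, and Lemma~\ref{lem:amp} applies. For $T=\{0,e_1,\dots,e_{s-1}\}$ with signs $-1,1,\dots,1$, Markov's inequality gives $2(s-1)\le2\Lambda j^2$.
\end{proof}

\section{An Identification Algorithm}\label{sec:alg}

It remains to prove Lemma~\ref{lem:upper}. We design a procedure that identifies an unknown member of $T$ by asking questions, and convert it into polynomials. The procedure is used only in the proof. Reconstruction is still done by $\mathcal P_1$.

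\subsection{From Decision Trees to Certificates}

Present a clique $\tau$ as a list $z=(z_1,\dots,z_k)$ of its nodes, in any order. A {\it question} asks either whether a given node belongs to $\tau$, or for the value of a given function of one entry $z_i$. Since $I(v\in\tau)=\sum_iI(z_i=v)$, the indicator of each answer is affine in the variables $I(z_i=v)$.

We consider finite decision trees that ask one question at each step. Some steps are {\it guessed}, meaning that one answer is marked as expected. Any other answer at such a step is a {\it surprise}.

\begin{lemma}\label{lem:tree}
Let $U,D,G>0$. Suppose that a random decision tree, on every list of every $\tau\in T$, outputs $\tau$ with probability at least $9/10$. Suppose that on these lists it always has at most $U$ unguessed steps, $D$ guessed steps and $G$ surprises. Then $J(T)\le C(1+W)$, where $W=U+G+\sqrt{DG}$.
\end{lemma}

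The saving $\sqrt{DG}$ is that of \citet{LL} and \citet{BT} for quantum algorithms. We give a direct proof, using a variant of the iteration of \citet{BY}.

\begin{proof}
First fix one tree. For each step $u$, take a real Euclidean space with an orthonormal basis consisting of $f$, $b$, and one vector $b_a$ for each answer $a$. Put $\alpha^2=\frac12\sqrt{G/D}$, and define
\[
(\psi_{u,a},\psi'_{u,a})=
\begin{cases}
(b,\ b_a)&\text{if $u$ is unguessed},\\
(\alpha f,\ -\alpha f)&\text{if $a$ is the expected answer},\\
\big(\frac f{2\alpha}+b,\ \frac f{2\alpha}+b_a\big)&\text{if $a$ is a surprise}.
\end{cases}
\]
In all cases,
\begin{equation}\label{eq:gram}
\langle\psi_{u,a},\psi_{u,a'}\rangle-\langle\psi'_{u,a},\psi'_{u,a'}\rangle=I(a\ne a').
\end{equation}
In particular, some orthogonal map $O_{u,a}$ sends $\psi_{u,a}$ to $\psi'_{u,a}$.

Let $\mathcal H_1$ be the direct sum of these spaces. Let $\mathcal H_0$ have an orthonormal basis consisting of $\xi$ and one vector $\xi_\ell$ for each leaf $\ell$. A list $z$ determines an answer $a_u(z)$ at every step, whether or not that step is reached, and it reaches a leaf $\ell(z)$. Let $\psi_z$ and $\psi'_z$ be the sums of $\psi_{u,a_u(z)}$ and $\psi'_{u,a_u(z)}$ along its path. If $z$ lists a member of $T$, then
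\[
\|\psi_z\|^2\le U+\alpha^2D+G\Big(1+\frac1{4\alpha^2}\Big)=W.
\]

Two paths to different leaves share exactly one step at which the answers differ. So \eqref{eq:gram} shows that the families $(\xi+\psi'_z)_z$ and $(\xi_{\ell(z)}+\psi_z)_z$ have the same Gram matrix. Some orthogonal map $Y$ of $\mathcal H_0\oplus\mathcal H_1$, independent of $z$, therefore sends the first family to the second. The matrix
\[
M_z=Y\Big(\mathrm{Id}_{\mathcal H_0}\oplus\bigoplus_uO_{u,a_u(z)}\Big)
\]
is orthogonal, has entries affine in the $I(z_i=v)$, and satisfies
\begin{equation}\label{eq:fixed}
M_z(\xi+\psi_z)=\xi_{\ell(z)}+\psi_z .
\end{equation}

Let $N=\lceil400W\rceil$. Starting from $\chi_0=0$, define $o_i\in\mathcal H_0$ and $\chi_i\in\mathcal H_1$ by
\[
M_z(\xi+\chi_{i-1})=o_i+\chi_i,\qquad i=1,\dots,N.
\]
Taking squared norms and summing gives $\sum_i\|o_i\|^2\le N$. Subtracting \eqref{eq:fixed} first gives $\sum_i\|o_i-\xi_{\ell(z)}\|^2\le\|\psi_z\|^2$. Hence the polynomials
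\[
P_\ell(z)=\frac1N\sum_{i=1}^N\langle o_i,\xi_\ell\rangle^2
\]
have degree at most $2N$, are nonnegative, and sum to at most $1$ on {\it every} list. If $z$ lists a member of $T$, the triangle inequality gives $P_{\ell(z)}(z)\ge(1-\sqrt{W/N})^2\ge9/10$.

For $\sigma\in T$, define $P_\sigma(\tau)$ by summing $P_\ell$ over the leaves with output $\sigma$, and then averaging over the tree and the $k!$ lists of $\tau$. A monomial that does not vanish on all lists reduces to $\prod_{l=1}^tI(z_{i_l}=v_l)$, with distinct positions and distinct nodes. Its average is $\frac{(k-t)!}{k!}\prod_lI(v_l\in\tau)$. Therefore
\[
P_\sigma\in\F_{2N},\qquad P_\sigma\ge0,\qquad\sum_{\sigma\in T}P_\sigma\le1,\qquad P_\sigma(\sigma)\ge\frac34 .
\]
The matrix $(P_\sigma(\tau))_{\tau,\sigma\in T}$ is within $1/2$ of the identity in the maximum row sum norm, so its inverse has norm at most $2$. Every sign pattern on $T$ thus has an extension $\sum_\sigma a_\sigma P_\sigma$ with all $|a_\sigma|\le2$. This extension is bounded by $2$ on $V_k$, and Lemma~\ref{lem:amp} gives $J(T)\le52N$.
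\end{proof}

\subsection{Identifying a Clique}

As in \citet{Heg} and \citet{Kothari}, we compare the unknown clique with a majority vote of the remaining candidates. Fix $\beta\ge2$, start with the candidate set $S=T$, and alternate between two phases.

\begin{enumerate}
\item While some node belongs to a fraction of $S$ in $[1/\beta,1-1/\beta]$, ask whether it belongs to $\tau$, without a guess. Discard the candidates inconsistent with the answer.
\item Let $H$ be the set of nodes belonging to more than a fraction $1-1/\beta$ of $S$. Ask guessed questions of the following kinds.
\begin{itemize}
\item A {\it node check} asks for $I(v\in\tau)$ and expects $I(v\in H)$.
\item An {\it entry check} returns a blank if $z_i\in H$ and returns $z_i$ otherwise. It expects a blank.
\end{itemize}
Expected answers leave $S$ unchanged. A surprise reveals a node of $\tau\sd H$. Discard the candidates that agree with $H$ at this node, and return to phase 1.
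\end{enumerate}

We stop if $S$ becomes empty, which cannot happen for $\tau\in T$. Double counting gives $|H|\le2k$. An unguessed step multiplies $|S|$ by at most $1-1/\beta$, and a surprise multiplies it by at most $1/\beta$. So for $\tau\in T$ there are at most $\beta\ln s$ unguessed steps and at most $L/\log\beta$ surprises. The two bounds of Lemma~\ref{lem:upper} come from two ways of choosing the checks.

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
{\it Random checks.} For the current $H$, linear programming duality applied to \eqref{eq:lp} gives $\lambda_0,\lambda_v\ge0$ with $\lambda_0+\sum_v\lambda_v\le\kappa$ and
\[
\sum_{v\in\sigma\sd H}\lambda_v+\lambda_0\frac{|\sigma\sd H|}{2k}\ge1\qquad\text{for all }\sigma\in T\setminus\{H\}.
\]
Increase $\lambda_0$ until the total is $\kappa$. With probability $\lambda_v/\kappa$, check node $v$. With probability $\lambda_0/\kappa$, choose uniformly among the $|H|$ node checks in $H$ and the $k$ entry checks. There are at most $3k$ of these, and exactly $|\tau\sd H|$ of them give a surprise. So whenever $H\ne\tau$, the next check gives a surprise with conditional probability at least $2/(3\kappa)$.

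Take $\beta=2\kappa^{1/4}$, $U=\beta\ln s$, $G=4L/\log\kappa\ge4$ and $D=\lceil15\kappa G\rceil$. Make $D$ checks in total, and output the last $H$. The number $X$ of checks made while $H\ne\tau$ satisfies $\E X\le3\kappa G/2$, since there are at most $G$ surprises. Once $H=\tau$, it never changes. A wrong output therefore implies $X=D$, which has probability at most $1/10$.

Since $\ln\kappa\le4\kappa^{1/4}$, we have $U\le2\sqrt\kappa\,G$. Also $\sqrt{DG}\le4\sqrt\kappa\,G$. Lemma~\ref{lem:tree} gives the first bound.

{\it A single scan.} Keep track of the nodes known to lie in $\tau$. If some node of the current $H$ is not among them, check it. Otherwise check the first entry that has never been checked. After this entry check, $z_i$ is among the known nodes, whichever answer was given. So after $k$ entry checks the known nodes form $\tau$, and we output them. Each node check either confirms a new node of $\tau$ or is a surprise.

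Put $u=k/L\ge1$ and $\beta=2u^{1/4}$. We may take $U=\beta L$, $G=L/\log\beta\le k$ and $D=3k$. Since $\log\beta\ge\frac14\log(2u)$ and $\log(2u)\le2\sqrt u$,
\[
\sqrt{DG}\le L\sqrt{\frac{12u}{\log(2u)}},\qquad
G\le U\le L\sqrt{\frac{8u}{\log(2u)}} .
\]
As $U\ge1$, Lemma~\ref{lem:tree} gives the second bound.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{A Team with Substitutes}

The support $\{0,e_1,\dots,e_m\}$ describes a team together with $m$ line-ups, each replacing a different player by that player's substitute. For $j=20$ and $k\ge400$, the data distinguish all signals with up to $1{,}048{,}575$ cliques. Yet basis pursuit fails on a signed combination of $401$ such line-ups.

The gap appears already for $j=3$ and $k\ge6$. On $\{0,1\}^6$, spread total masses $5,-16,15,-5,1$ uniformly over the points of weights $0,1,2,4,6$. The moments of the weight up to order three vanish, so by symmetry this vector is in the kernel of $R^{3,k}$. The seven points of weight at most one carry exactly half of its $\ell_1$ norm. Hence $s^*\le7<2^3$.

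\subsection{Cliques from Codes}\label{sec:codes}

This example shows that the dependence on $|T|$ in Theorem~\ref{thm:inst} is needed.

\begin{proposition}\label{pro:code}
Let $m\ge32$, $t\ge1$ and $k=mt$. There is $T\subset V_k$ with $|T|\le m^t$, $\kappa(T)\le4m\log m+1$ and $J(T)\ge t\sqrt m/13$.
\end{proposition}

For this family the upper bound of Theorem~\ref{thm:inst} is at most $Ct\sqrt{m\log m}$. It is thus attained up to a factor $C\sqrt{\log m}$, however large $t$ is.

\begin{proof}
Put $d=t/(4\log m)$. A Hamming ball of radius $d$ in $\{1,\dots,m\}^t$ has at most $m^{2d}(1+1/m)^t\le2^t$ points. So a maximal code with distances greater than $d$ has at least $(m/2)^t$ words. Replace each letter by a unit vector of length $m$, to obtain $T\subset\{0,1\}^k$. The corresponding cliques have overlaps below $k-2d$, and the argument for \eqref{eq:K} gives the bound on $\kappa(T)$.

Let $\theta_0=8/m$, and let $y$ have independent Bernoulli$(\theta_0)$ coordinates. For signs $\epsilon$, put
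\[
f(y)=\frac1{|T|\theta_0^t}\sum_{\sigma\in T}\epsilon_\sigma I(y\ge\sigma),
\]
with the coordinatewise order. For random signs, $\E_\epsilon\E_yf^2=1/(|T|\theta_0^t)\le4^{-t}$. Fix signs with $\E_y|f|\le2^{-t}$, and let $p$ be their certificate at order $j=J(T)$. Define
\[
Q(\theta)=\frac1{|T|}\sum_{\sigma\in T}\epsilon_\sigma\,\E\,p(\sigma\vee y^\theta),
\]
where $y^\theta$ is a Bernoulli$(\theta)$ vector and $\vee$ is the coordinatewise maximum. Then $\deg Q\le j$ and $Q(0)=1$.

For $\theta\ge\theta_0$, write $y^\theta=y\vee y'$ with $y'$ an independent Bernoulli vector. The law of $\sigma\vee y$ is that of $y$ conditioned on $y\ge\sigma$. Hence $|Q(\theta)|=|\E f(y)p(y\vee y')|\le2^{-t}$ on $[\theta_0,1]$. Chebyshev's bound on the growth of a polynomial outside an interval \citep[see][]{Rivlin} now gives
\[
2^t\le\Big(\frac{1+\sqrt{\theta_0}}{1-\sqrt{\theta_0}}\Big)^j\le\exp\big(3j\sqrt{8/m}\big),
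\]
and so $j\ge t\sqrt m/13$.
\end{proof}

\section{Conclusions}\label{sec:con}

We have determined, up to absolute constants, the interaction order that Radon basis pursuit needs to recover $s$ arbitrary $k$-cliques. For $s\le k$ this order is $\sqrt s$, although order about $\log s$ identifies the signal. The loss is shared by every method with a bounded stability constant, even on nonnegative signals. For a particular support, the sunflower number determines the order up to a logarithm.

We have not optimized the constants, so the results are informative mainly for growing $j$. It remains open whether $s^*/j^2$ has a limit as $j\to\infty$ with $k\ge j^2$, and whether the factor $\sqrt{\log m}$ between Theorem~\ref{thm:inst} and Proposition~\ref{pro:code} can be removed. Measurement noise and cliques of mixed sizes are also natural next steps.

\end{document}
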